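\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\newtheorem{cor}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{open}[subsection]{Open}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Discrete distributions with prescribed quantization errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every order $r>1$, we determine exactly which sequences are the sequence of $n$th quantization errors of a probability distribution supported in the natural numbers. Apart from convexity and convergence to zero, there are two conditions, and both concern only the positions of the corners of the error curve. In particular, every strictly convex sequence tending to zero occurs, and some distribution on the natural numbers has the same errors as the normal distribution for all $n$. We also characterize the finite lists of positive errors of arbitrary distributions on the line. Finally, for $r=2$, we prove a converse of Zador's theorem: every positive, strictly convex sequence that is regularly varying with index less than $-2$ is, term by term, the error sequence of a discrete distribution with bounded support. The threshold $-2$ is sharp.
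\end{abstract}

\maketitle

\section{Introduction}

In quantization one replaces a probability distribution by $n$ representative points. The least possible error, as a function of $n$, describes the trade-off between size and accuracy. It is the distortion curve of data compression and the elbow curve of cluster analysis. Much of the theory computes or estimates this curve for a given distribution. Here we ask which curves can occur.

Fix $r>1$, and let $\mu$ be a nonzero finite Borel measure on $\R$. All measures in this paper have a finite $r$th moment. For a finite set $\alpha\subset\R$, put
\[V(\mu;\alpha)=\int\min_{a\in\alpha}|x-a|^r\,d\mu(x),\qquad V_n(\mu)=\inf\{V(\mu;\alpha):1\le \operatorname{card}\alpha\le n\}.\]
We call $V_n=V_n(\mu)$ the \emph{$n$th quantization error} and $(V_n)_{n\ge1}$ the \emph{error sequence} of $\mu$. A minimizer is an \emph{optimal set}, and for $r=2$ it is an \emph{optimal set of $n$-means}. A point $x$ is \emph{served} by its nearest element of $\alpha$, with ties broken to the left. We use the following facts from \cite[Sections 4 and 6]{GL1}. The last one is Zador's theorem.

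\begin{prop}\label{known}
$(i)$ Optimal sets exist, and $V_n\to0$.

$(ii)$ If $r=2$, an element of an optimal set that serves positive mass is the mean of that mass.

$(iii)$ If $\mu$ has a finite moment of some order greater than $r$, then $n^rV_n$ has a finite limit. The limit is positive if and only if $\mu$ has a nonzero absolutely continuous part.
\end{prop}

Cabasag, Huq, Mendoza and Roychowdhury \cite{CHMR} computed optimal sets and errors for several discrete distributions, including one on $\N$ and one on the bounded set $\{1/k:k\in\N\}$. Further examples on $\N$ are in \cite{GMRSV}. The paper \cite{CHMR} also takes up a reverse problem: to find distributions on $\N$ whose optimal set of $n$-means consists, for every $n$, of the first $n-1$ atoms and the mean of the rest. We study the reverse problem for the errors, both on $\N$ and on bounded sets.

A model for this question is Bernstein's theorem \cite{B} that every nonincreasing sequence tending to zero is the sequence of errors of best uniform polynomial approximation of a continuous function. For quantization, the closest result we know is due to Xu and Berger \cite[Theorem 5.33]{XB}, who show that the errors can exceed any given sequence tending to zero. Widely spaced atoms, which we also use, give slow decay in \cite[Example 6.4]{GL1}. These results bound the errors from below but do not prescribe them. In the other direction, the error sequence of a finite distribution on the line is known to be convex. This follows from the Monge property that underlies the fast algorithms for scalar quantization \cite{W,AST,G+}.

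Convexity is not the whole answer. Let $(v_n)_{n\ge1}$ be convex with limit zero. Its \emph{corners} $1=N_0<N_1<\cdots$ are the number $1$ and the integers $n\ge2$ with $v_{n-1}+v_{n+1}>2v_n$. There are finitely many corners exactly when $v_n$ is eventually zero. The sequence is \emph{strictly convex} if every $n$ is a corner. For consecutive corners put
\[d_j=2N_j-N_{j+1},\]
and consider two conditions:
\begin{itemize}
\item[(A)] $d_j\ge0$ for every $j$;
\item[(B)] $\displaystyle\sum_{l=1}^\infty 2^{-l}d_{j_l}\ge N_{j_1}$ for every infinite sequence $j_1<j_2<\cdots$.
\end{itemize}
Condition (B) is vacuous when there are finitely many corners.

\subsection{Delineation}
Section~\ref{prelim} sets up an exchange argument for partitions. Section~\ref{nec} shows that (A) and (B) hold for every distribution whose support has no accumulation point in $\R$. Section~\ref{suf} proves the converse, and so gives our first main result, Theorem~\ref{main1}: \emph{a sequence is the error sequence of a distribution on $\N$ if and only if it is convex, tends to zero, and satisfies \textup{(A)} and \textup{(B)}.} Here a distribution on $\N$ may give zero mass to some integers, and the supports we construct are sparse.

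Section~\ref{bdd} treats bounded support for $r=2$. Our second main result, Theorem~\ref{main2}, says that \emph{every positive, strictly convex sequence that is regularly varying with index less than $-2$ is the error sequence of a purely atomic distribution with bounded support.}

\section{Basic Preliminaries}\label{prelim}

Let $P$ be a probability distribution on $\R$ with quantile function $X:(0,1)\to\R$. For $0\le s<t\le1$, write
\[w(s,t)=\min_{c\in\R}\int_s^t|X(u)-c|^r\,du.\]
A \emph{partition} $\pi$ is a sequence $0=a_0<\cdots<a_n=1$. It has $|\pi|=n$ \emph{cells} $(a_i,a_{i+1})$, \emph{cut points} $a_1,\dots,a_{n-1}$, and cost $w(\pi)=\sum_i w(a_i,a_{i+1})$. Each element of a set $\alpha$ serves an interval, and subdividing a cell does not increase the cost. Hence $V_n(P)=\min_{|\pi|=n}w(\pi)$.

The next lemma is the Monge inequality (see \cite{W,G+}). We include the proof because we need to know when it is strict.

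\begin{lemma}\label{monge}
If $s\le s'<t'\le t$, then
\[w(s,t')+w(s',t)\le w(s,t)+w(s',t').\]
The inequality is strict if $s<s'$, $t'<t$, and $X$ is not constant on $(s,t)$.
\end{lemma}

\begin{proof}
Let $c$ and $c'$ be the minimizers for $(s,t)$ and $(s',t')$. Then $X\le c'$ on $(s,s')$ and $X\ge c'$ on $(t',t)$. By symmetry assume $c'\le c$. Using $c'$ on $(s,t')$ and $c$ on $(s',t)$, we see that the right side exceeds the left by at least
\[\int_s^{s'}\big(|X-c|^r-|X-c'|^r\big)\,du\ge0.\]
Suppose that $s<s'$, $t'<t$, and equality holds. Then $c=c'$, and $c$ is a minimizer for all four intervals. Subtracting the first order conditions for $(s,t')$ and $(s',t')$ gives $\int_s^{s'}(c-X)^{r-1}du=0$. Thus $X=c$ on $(s,s')$, and likewise on $(t',t)$. By monotonicity, $X=c$ on $(s,t)$.
\end{proof}

Suppose that a cell $(a_i,a_{i+1})$ of $\pi=(a_i)$ is contained in a cell $(b_k,b_{k+1})$ of $\pi'=(b_k)$. An \emph{exchange} replaces $\pi,\pi'$ by
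\[(a_0,\dots,a_i,b_{k+1},\dots,1)\quad\text{and}\quad(b_0,\dots,b_k,a_{i+1},\dots,1).\]
These have $|\pi'|+i-k$ and $|\pi|-i+k$ cells. By Lemma~\ref{monge}, their total cost is at most $w(\pi)+w(\pi')$. To locate exchanges, put
\[k(i)=\max\{k:b_k\le a_i\},\qquad e(i)=i-k(i).\]
Then $e(i+1)\le e(i)+1$, and in case of equality $(a_i,a_{i+1})\subset(b_{k(i)},b_{k(i)+1})$.

\begin{prop}\label{convex}
The error sequence of every distribution on $\R$ is convex.
\end{prop}

\begin{proof}
Take optimal $\pi,\pi'$ with $n+1$ and $n-1$ cells. Since $e(0)=0$ and $e(n+1)=2$, there is an $i$ with $e(i)=1$ and $e(i+1)=2$. The exchange at $i$ gives two partitions with $n$ cells. Hence $2V_n\le V_{n+1}+V_{n-1}$.
\end{proof}

We call $g_n=V_n-V_{n+1}$ the \emph{gains} of a measure. They are nonincreasing and have sum $V_1$. When we list the gains of a measure, we omit zeros. Multiplying masses by $m$ and lengths by $\ell$ multiplies all gains by $m\ell^r$. For $\lambda>0$,
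\begin{equation}\label{F}
F_\mu(\lambda):=\min_{n\ge1}\big(V_n+\lambda(n-1)\big)=\sum_{n\ge1}\min(g_n,\lambda).
\end{equation}
The right derivative of $F_\mu$ at $\lambda$ is the number of gains greater than $\lambda$. So $F_\mu$ determines the gains with their multiplicities. A partition is \emph{$\lambda$-optimal} if $w(\pi)+\lambda(|\pi|-1)$ equals this minimum. We use the same term for a set $\alpha$ with $V(\mu;\alpha)+\lambda(\operatorname{card}\alpha-1)=F_\mu(\lambda)$.

For a convex sequence $(v_n)$ with limit zero and corners $N_j$, let $\lambda_j$ be the common value of $v_n-v_{n+1}$ for $N_{j-1}\le n<N_j$. Then $\lambda_1>\lambda_2>\cdots$, and all these numbers are positive.

\begin{remark}\label{Brem}
Assume (A), and let $j_1<j_2<\cdots$ be a sequence for which the series in (B) converges. Put
\[E_k=N_{j_k}-\sum_{l\ge1}2^{-l}d_{j_{k+l-1}}.\]
Since $N_{j_{k+1}}\ge N_{j_k+1}=2N_{j_k}-d_{j_k}$, we have
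\begin{equation}\label{E}
E_{k+1}\ge2E_k.
\end{equation}
If (B) fails along this sequence, then $E_1>0$ and $N_{j_k}\ge2^{k-1}E_1$. Convergence of the series then forces $d_{j_k}/N_{j_k}\to0$. Therefore (A) implies (B) whenever $\limsup_j N_{j+1}/N_j<2$. In particular, strictly convex sequences satisfy both conditions.
\end{remark}

\section{Restrictions on the quantization errors}\label{nec}

Write $\pi(I)$ for the number of cut points of $\pi$ in an interval $I\subset(0,1)$.

\begin{lemma}\label{count1}
Let $\pi$ be $\lambda$-optimal and $\pi'$ be $\lambda'$-optimal, where $\lambda>\lambda'$. Then $\pi(I)\le\pi'(I)+2$ for every interval $I$.
\end{lemma}

\begin{proof}
Otherwise $e$ increases by at least $2$ between the first and the last cut point of $\pi$ in $I$. So there are $i<i'$ with
\[e(i+1)=e(i')=e(i)+1,\qquad e(i'+1)=e(i)+2.\]
Put $k=k(i)$ and $k'=k(i')$. Two successive exchanges, at the cells $(a_i,a_{i+1})$ and $(a_{i'},a_{i'+1})$, give
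\[(a_0,\dots,a_i,b_{k+1},\dots,b_{k'},a_{i'+1},\dots,1),\qquad(b_0,\dots,b_k,a_{i+1},\dots,a_{i'},b_{k'+1},\dots,1).\]
These have $|\pi|-1$ and $|\pi'|+1$ cells. If the first is penalized by $\lambda$ and the second by $\lambda'$, the total penalized cost has dropped by at least $\lambda-\lambda'$. This contradicts optimality.
\end{proof}

\begin{lemma}\label{count2}
If $\pi$ and $\pi'$ are both $\lambda$-optimal, then each cell of $\pi$ contains at most one cut point of $\pi'$. Consequently, $\pi'(J)\le2\pi(J)+1$ for every open interval $J$.
\end{lemma}

\begin{proof}
Otherwise there are cells $(s,t)$ of $\pi$ and $(s',t')$ of $\pi'$ with $s<s'<t'<t$. An exchange preserves the total number of cells, so it cannot lower the total cost. By Lemma~\ref{monge}, $X$ has a constant value $x$ on $(s,t)$. Let $c$ be the minimizer for the cell of $\pi'$ that begins at $t'$. If $c=x$, deleting $t'$ lowers the penalized cost by $\lambda$. If $c\ne x$, moving $t'$ slightly to the right lowers the cost. Both are impossible. The second assertion follows because $J$ meets $\pi(J)+1$ cells of $\pi$.
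\end{proof}

\begin{prop}\label{necessity}
The error sequence of every distribution on $\R$ satisfies \textup{(A)}. If the support has no accumulation point in $\R$, it also satisfies \textup{(B)}.
\end{prop}

\begin{proof}
Let $\pi_j$ be an optimal partition with $N_j$ cells. Both $\pi_j$ and $\pi_{j+1}$ are $\lambda_{j+1}$-optimal. Lemma~\ref{count2} with $J=(0,1)$ gives $N_{j+1}\le2N_j$, which is (A).

Fix $j_1<j_2<\cdots$ for which the series in (B) converges. Choose a compact interval $I\subset(0,1)$ containing all cut points of $\pi_{j_1}$, and put $L_j=\pi_j(I)$. Applying Lemma~\ref{count2} to the two components of $(0,1)\setminus I$, we get
\[N_{j+1}-1-L_{j+1}\le2(N_j-1-L_j)+2,\]
that is, $L_{j+1}\ge2L_j-d_j-1$. By Lemma~\ref{count1}, $L_{j'}\ge L_{j+1}-2$ for all $j'\ge j+1$. Hence $L_{j_{l+1}}\ge2L_{j_l}-d_{j_l}-3$. Iterating from $L_{j_1}=N_{j_1}-1$ gives, in the notation of Remark~\ref{Brem},
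\begin{equation}\label{growth}
2^{-l}L_{j_{l+1}}\ge E_1-4\qquad(l\ge1).
\end{equation}

If the support has no accumulation point, $X$ takes finitely many values on $I$. No level set of $X$ contains three cut points of $\pi_j$, because the middle one of three consecutive such points could be deleted at no cost. So $(L_j)$ is bounded, and \eqref{growth} gives $E_1\le4$. The same argument applied to $j_k<j_{k+1}<\cdots$ gives $E_k\le4$ for every $k$. By \eqref{E}, $E_1\le0$, which is (B).
\end{proof}

\begin{remark}\label{cantor}
Condition (B) can fail for other distributions. For $r=2$, the error sequence of the Cantor distribution has corners $N_j=2^j$ \cite{GL2}. So no distribution on the integers has the same errors.

A failure of (B) does, however, force decay. After discarding initial terms of $(j_l)$ we have $E_1>4$. By \eqref{growth}, $I$ then contains at least a constant times $2^l$ cut points of $\pi_{j_l}$. As $X$ is monotone and bounded on $I$, there are two adjacent cells whose union has length $O(2^{-l})$ and on which $X$ varies by $O(2^{-l})$. Merging them must cost at least $\lambda_{j_l}$, so $\lambda_{j_l}=O(2^{-(r+1)l})$. For example, the convex sequence with $N_j=2^j$ and $\lambda_j=3^{-j}$ satisfies (A), but it is not the error sequence of any distribution on $\R$.
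\end{remark}

\section{Distributions on the natural numbers when the errors are given}\label{suf}

Fix a convex sequence $(v_n)$ that tends to zero and satisfies (A) and (B). Put $K=\{k\in\N:v_k>0\}$. We shall use atoms $x_0$ and $x_k$, $k\in K$, and we identify $k$ with the gap between $x_{k-1}$ and $x_k$. The first lemma decides in which order the gaps are cut.

\begin{lemma}\label{labels}
There is a labelling $\sigma:K\to\N$ that uses each label $j$ exactly $N_j-N_{j-1}$ times, and in which any two elements with the same label are separated by an element with a smaller label.
\end{lemma}

\begin{proof}
We place marks in an open interval in stages. After stage $j$ there are $N_j-1$ marks, dividing the interval into $N_j$ pieces. At stage $j+1$, leave the leftmost $d_j$ pieces alone, and put one mark with label $j+1$ in each of the other $N_{j+1}-N_j$ pieces. This is possible by (A), and the separation property is clear.

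It remains to show that each mark has finitely many marks to its left, for then the marks can be numbered from left to right by $K$. Fix a mark, and let $L_j\le N_j-1$ be the number of pieces to its left after stage $j$. Then $L_{j+1}=\max(L_j,2L_j-d_j)$. Suppose that $L_{j+1}>L_j$ for infinitely many $j$, and list these indices as $j_1<j_2<\cdots$. Then $L_{j_{l+1}}=2L_{j_l}-d_{j_l}\ge0$ for all $l$, so
\[\sum_{l\ge1}2^{-l}d_{j_l}\le L_{j_1}<N_{j_1}.\]
This contradicts (B).
\end{proof}

\begin{prop}\label{construct}
There is a probability distribution with integer atoms $0=x_0<x_1<\cdots$ whose error sequence is $(v_n)$. Its mass at $0$ can be made arbitrarily close to $1$, and at the same time its mean can be made arbitrarily close to $0$.
\end{prop}

\begin{proof}
If $K$ is empty, take a point mass. Otherwise put $\gamma_k=\lambda_{\sigma(k)}$, so that $\sum_k\gamma_k=v_1$. Choose $\eta_k>0$ so small that $[\gamma_k-2\eta_k,\gamma_k+2\eta_k]$ contains neither $0$ nor any $\lambda_j\ne\gamma_k$. The set
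\[\Omega=\prod_{k\in K}[\gamma_k-\eta_k,\gamma_k+\eta_k]\]
is compact and convex in $\ell^1(K)$. For $t\in\Omega$ we have $t_k\ge\gamma_k/2$ and $\sum_k t_k\le T:=2v_1$. Let $P_t$ give mass
\[p_k=t_k/x_k^r\ \text{ to } x_k\quad(k\in K),\qquad p_0=1-\sum_{k\in K}p_k\ \text{ to } x_0=0.\]

\emph{Step 1. Choice of the atoms.}
We require $x_1^r\ge2T$. Then $p_k\ge q_k$, where $q_0=1/2$ and $q_k=\gamma_k/(2x_k^r)$. Put $R_k=x_k+(T/q_k)^{1/r}$ and $\eta_0=\eta_1$. Choose the integers $x_k>R_{k-1}$ recursively, independently of $t$, so large that
\[\eps_k:=T\big(1-(1-R_{k-1}/x_k)^r\big)\le\min(\eta_{k-1},\eta_k).\]
We have $1-p_0\le T/x_1^r$, and the mean of $P_t$ is at most $T/x_1^{r-1}$. A large $x_1$ therefore gives the last assertion.

\emph{Step 2. Cutting gap $k$ always saves about $t_k$.}
For a block of consecutive atoms with indices from $i$ to $l\le\infty$, let
\[W[i,l]=\min_c\sum_{h=i}^l p_h|x_h-c|^r.\]
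The choice $c=0$ shows that $W[i,l]\le T$. Hence the minimizer lies in $[0,R_h]$ for every index $h$ of the block. We claim that, for $i<k\le l$,
\begin{equation}\label{tail}
-\eps_k\le W[i,l]-W[i,k-1]-\sum_{h=k}^l t_h\le0.
\end{equation}
Indeed, for $c\in[0,R_{k-1}]$ and $h\ge k$,
\[t_h(1-R_{k-1}/x_k)^r\le p_h|x_h-c|^r\le t_h.\]
Taking for $c$ the minimizer of $[i,k-1]$ gives the upper bound in \eqref{tail}. Taking the minimizer of $[i,l]$ gives the lower bound.

Cutting the block $[i,l]$ at gap $k$ saves
\[\Gamma_k(i,l)=W[i,l]-W[i,k-1]-W[k,l].\]
Apply \eqref{tail} to $(i,k,l)$ and, if $l>k$, to $(k,k+1,l)$. Since $W[k,k]=0$, we obtain
\begin{equation}\label{saving}
|\Gamma_k(i,l)-t_k|\le\eta_k\qquad\text{for all } t\in\Omega\text{ and all } i<k\le l.
\end{equation}

\emph{Step 3. Making the savings exact.}
Let $S_j=\{k:\sigma(k)\le j\}$. Given $k$, cut the gaps in $S_{\sigma(k)-1}$, and let $[i_k,l_k]$ be the resulting block that contains $k-1$ and $k$. Define
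\[\Phi(t)_k=\gamma_k+t_k-\Gamma_k(i_k,l_k).\]
By \eqref{saving}, $\Phi$ maps $\Omega$ into itself. Each $W[i,l]$ is continuous in $t$, being the minimum over $c\in[0,R_i]$ of a series that converges uniformly in $(t,c)$. Coordinatewise convergence and $\ell^1$ convergence agree on $\Omega$, so $\Phi$ is continuous. By Schauder's theorem it has a fixed point $t$. For this $t$ we have $\Gamma_k(i_k,l_k)=\gamma_k$ for every $k$.

\emph{Step 4. Optimality.}
For a finite $S\subset K$, let $W(S)$ be the total cost of the blocks obtained by cutting the gaps in $S$. Then $V_n(P_t)$ is the minimum of $W(S)$ over $\operatorname{card}S\le n-1$.

Fix $j$ and consider $W(S)+\lambda_j\operatorname{card}S$. By \eqref{saving}, cutting gap $k$ in any block saves an amount within $2\eta_k$ of $\gamma_k$. So this quantity strictly decreases when we remove from $S$ a gap with label greater than $j$, and also when we add a missing gap with label less than $j$. Its minimizers therefore satisfy $S_{j-1}\subset S\subset S_j$.

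By Lemma~\ref{labels}, the gaps with label $j$ lie in different blocks of $S_{j-1}$. By Step 3, cutting any of them saves exactly $\lambda_j$. Hence every $S$ between $S_{j-1}$ and $S_j$ is a minimizer, and so is optimal for its cardinality. It follows that $V_n-V_{n+1}=\lambda_j$ for $N_{j-1}\le n<N_j$. If $K$ is finite, $V_n$ and $v_n$ both vanish for $n>\operatorname{card}K$. In all cases the two sequences have the same differences and tend to zero, so they are equal.
\end{proof}

Propositions~\ref{known}, \ref{convex}, \ref{necessity} and \ref{construct}, together with a translation by $1$, give the following theorem.

\begin{theorem}\label{main1}
Let $r>1$. For a sequence $(v_n)_{n\ge1}$, the following are equivalent.

$(i)$ It is the error sequence of a probability distribution supported in $\N$.

$(ii)$ It is the error sequence of a probability distribution on $\R$ whose support has no accumulation point in $\R$.

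$(iii)$ It is convex, tends to zero, and satisfies \textup{(A)} and \textup{(B)}.

In particular, the class of these sequences does not depend on $r$, and it contains every strictly convex sequence tending to zero.
\end{theorem}

\begin{remark}
For a strictly convex sequence, any bijection $\sigma:\N\to\N$ can be used, and Step 4 shows that the optimal partitions are unique. Thus the order in which the gaps are cut can be prescribed along with the errors. With $r=2$ and $\sigma(k)=k$, the optimal set of $n$-means consists of the first $n-1$ atoms and the mean of the rest. So the shape of optimal sets sought in \cite{CHMR} is compatible with every strictly convex error sequence, once the support may be any subset of $\N$.
\end{remark}

\begin{cor}
Let $v_1>\cdots>v_m>0$ and $g_n=v_n-v_{n+1}$. These numbers are the first $m$ quantization errors of a distribution on $\R$ if and only if $g_1\ge\cdots\ge g_{m-1}$ and $g_{2n}<g_n$ whenever $2n<m$.
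\end{cor}

\begin{proof}
Condition (A) says that $g_{2n}<g_n$ whenever $g_n>0$, so the conditions are necessary. Conversely, extend the list of gains by a strictly decreasing positive sequence with sum $v_m$, all of whose terms are smaller than the given gains. Then (A) holds, and (B) follows from Remark~\ref{Brem}.
\end{proof}

A positive sequence is \emph{regularly varying with index $-\kappa$} if $v_{\lfloor cn\rfloor}/v_n\to c^{-\kappa}$ for every $c>0$. If it is also convex and $\kappa>0$, the monotone density theorem \cite[Section 1.7]{BGT} gives
\begin{equation}\label{density}
g_n=v_n-v_{n+1}\sim\kappa v_n/n.
\end{equation}

\begin{cor}
Let $P$ be a distribution on $\R$ with a nonzero absolutely continuous part and a finite moment of some order greater than $r$. Then some distribution $Q$ on $\N$ has $V_n(Q)=V_n(P)$ for all $n$.
\end{cor}

\begin{proof}
By Zador's theorem and \eqref{density}, $n^{r+1}g_n$ has a positive finite limit. Since $g_{N_j}=g_{N_{j+1}-1}$, we get $N_{j+1}/N_j\to1$. Now apply Proposition~\ref{necessity}, Remark~\ref{Brem} and Theorem~\ref{main1}.
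\end{proof}

\section{Bounded discrete distributions when the errors are given}\label{bdd}

In this section $r=2$. The atoms of Section~\ref{suf} escape to infinity, so bounded support needs a different construction. We build nearly uniform finite measures whose gains can be adjusted independently, and we nest small copies of them inside one another.

A \emph{comb} of size $M$ is a finitely supported measure consisting of:
\begin{itemize}
\item $M$ atoms $x_1,\dots,x_M$, called \emph{teeth}, with $|x_i-i|<1/100$ and masses in $(1/2,2)$;
\item possibly some further atoms in $(x_1,x_M)$, of total mass less than $1$.
\end{itemize}
A tooth $x_i$ with $1<i<M$ is \emph{free} if it is the only atom in $(x_{i-1},x_{i+1})$. Put $\eta=10^{-5}$. It is essential that $\eta$ does not depend on $M$.

\begin{lemma}\label{subst}
Let $\mu$ be a comb. Form $\nu$ by replacing some free teeth $x_i$ by measures $\nu_i$ with the same mass and mean, supported in $[x_i-\eta,x_i+\eta]$. Then
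\[F_\nu=F_\mu+\sum_iF_{\nu_i}.\]
Thus the gains of $\nu$ are those of $\mu$ together with those of the $\nu_i$.
\end{lemma}

\begin{proof}
Let $\alpha$ be $\lambda$-optimal for $\nu$.

\emph{Case 1. $\lambda\le1/40$.}
Every tooth is within $1/4$ of $\alpha$. Otherwise, adding it to $\alpha$ would save at least $\frac12((\frac14-\eta)^2-\eta^2)>1/40$. Hence the elements serving $\nu_i$ lie within $1/4+2\eta$ of $x_i$. All other mass lies outside $(x_{i-1}+\eta,x_{i+1}-\eta)$, and is closer to an element within $1/4$ of $x_{i-1}$ or $x_{i+1}$. So no element serves mass on both sides of a gap adjacent to a replaced tooth.

If there are $c$ such gaps, $F_\nu(\lambda)$ is therefore $c\lambda$ plus the sum of $F(\lambda)$ over the $c+1$ pieces into which they divide $\nu$. The same is true of $\mu$. The pieces agree, except that each $\nu_i$ corresponds to a point mass, for which $F=0$. This gives the identity.

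\emph{Case 2. $\lambda>1/40$.}
Let $a<b$ be consecutive elements of $\alpha$. Put $z=(a+b)/2$ and $D=(b-a)/2$, and let $p$ be the mass served by $b$. This mass lies in $[z,\infty)$ and has mean $z+D$. By Markov's inequality,
\[p\le2\nu([z,z+2D])\le2\big(2(2D+2)+1\big)=8D+10.\]
Deleting $b$ increases the distortion by at most $4D^2p$. So $4D^2(8D+10)\ge1/40$, which gives $D\ge1/50$. Consequently each $\nu_i$ is served by at most two elements.

Suppose that $a$ and $b$ both serve part of $\nu_i$. By symmetry, assume that the part served by $a$ has mass $m\ge1/4$. Reassign this part to $b$, and then move $b$ to the mean of its new mass, as in Hartigan's transfer step \cite{H}. The first operation costs at most $8mD\eta$, and the second saves at least $m^2D^2/(p+m)$. But
\[\frac{mD}{p+m}\ge\frac{D}{4(8D+12)}\ge\frac1{2432}>8\eta,\]
which contradicts optimality. So each $\nu_i$ is served by a single element.

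Since $\int(x-a)^2d\nu_i=\nu_i(\R)(x_i-a)^2+V_1(\nu_i)$, it follows that $F_\nu(\lambda)=F_\mu(\lambda)+\sum_iV_1(\nu_i)$. Finally $V_1(\nu_i)\le2\eta^2<\lambda$, so $V_1(\nu_i)=F_{\nu_i}(\lambda)$ by \eqref{F}.
\end{proof}

We next make the gains adjustable. Let $\mu=\sum_{i=1}^Np_i\delta_{x_i}$, with $x_1<\cdots<x_N$. Suppose that for each $n\le N$ there is a unique optimal partition of the atoms into $n$ consecutive blocks. Let $f_n(x)$ be the squared distance from $x$ to the set of means of these blocks. The function $f_n$ has a kink midway between each two consecutive means, and $f_n''=2$ elsewhere. No atom is at a kink, since it could then be reassigned without increasing the cost.

The same partitions remain optimal under small changes of the masses and positions. So $V_n$ is locally a smooth function of these parameters, with
\begin{equation}\label{jac}
\frac{\partial V_n}{\partial p_i}=f_n(x_i),\qquad\frac{\partial V_n}{\partial x_i}=p_if_n'(x_i).
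\end{equation}
Call $\mu$ \emph{regular} if, in addition, $f_1,\dots,f_N$ are linearly independent functions on $\R$. Its \emph{defect} is $N-1$ minus the rank of the Jacobian of $(V_1,\dots,V_{N-1})$. By \eqref{jac}, the defect of a regular measure is the dimension of
\[Z=\{f\in\operatorname{span}(f_1,\dots,f_{N-1}):f(x_i)=f'(x_i)=0\text{ for all }i\}.\]

\begin{lemma}\label{dust}
Let $\mu$ be regular with positive defect. There is a $y\in(x_1,x_N)$ such that, for all small $\eps>0$, the measure $\mu+\eps\delta_y$ is regular and has smaller defect.
\end{lemma}

\begin{proof}
Take $0\ne f=\sum_{n<N}a_nf_n\in Z$. Suppose that the Wronskian $f'f_N-ff_N'$ vanishes away from the atoms and kinks. Then $f/f_N$ is constant on each component of $\R\setminus\{x_1,\dots,x_N\}$. Comparing second derivatives shows that all these constants equal $\sum a_n$, contrary to linear independence. So the Wronskian is nonzero on some open interval. This interval lies in $(x_1,x_N)$, because beyond an extreme atom both functions are multiples of the same quadratic.

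Choose $y$ in this interval so that $y$ is neither an atom nor a kink of any $f_n$. Require also that the midpoint of $y$ and the preceding atom is not a kink of any $f_n$.

Let $n\le N$. For small $\eps$, an optimal partition of $\mu+\eps\delta_y$ into $n$ blocks must induce the optimal partition of $\mu$. Joining $y$ to a block with mean $c$ adds $\eps(y-c)^2+O(\eps^2)$ to the cost. So the block with the nearest mean is the unique best choice. The optimal partition is therefore unique, and its means converge to the old ones as $\eps\to0$. The new functions $f_n^\eps$ converge pointwise to $f_n$, and their derivatives converge at the atoms and at $y$.

The last function $f_{N+1}$ is the squared distance to $\{x_1,\dots,x_N,y\}$. It has a kink that none of $f_1,\dots,f_N$ has. Thus $f_1,\dots,f_{N+1}$ are independent, and $\mu+\eps\delta_y$ is regular for small $\eps$.

The new defect is the dimension of the space of linear relations among the $N$ vectors of values and derivatives of $f_1^\eps,\dots,f_N^\eps$ at $x_1,\dots,x_N,y$. In the limit $\eps=0$, this space is
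\[\{h\in Z\oplus\R f_N:h(y)=h'(y)=0\}.\]
It has dimension $\dim Z-1$, because the Wronskian of $f$ and $f_N$ is nonzero at $y$. Since rank is lower semicontinuous, the lemma follows.
\end{proof}

\begin{prop}\label{flex}
For every prime $M\ge53$, there is a nonempty open set $\Theta\subset(0,\infty)^q$, for some $q$, such that each vector in $\Theta$ is the list of gains of a comb of size $M$ with at least $M/4$ free teeth.
\end{prop}

\begin{proof}
Start with unit masses at $1,\dots,M$. A block of $\ell$ atoms costs $(\ell^3-\ell)/12$, which is strictly convex in $\ell$. So the optimal partitions into $n$ blocks are those whose block sizes differ by at most one. Let $\Pi_n$ be the one with the shorter blocks first.

Since $M$ is prime, for $1<n<M$ two sizes $\ell$ and $\ell+1$ occur. Thus $\Pi_n$ has exactly one pair of adjacent blocks of different sizes. Call it the \emph{junction}, and let $u_n$ be the last atom of its shorter block. The junction determines $n$, because $n=u_n/\ell+(M-u_n)/(\ell+1)$.

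We first bound the rank. At the starting measure, apply
\[\frac{\partial}{\partial p_{u+1}}-\frac{\partial}{\partial p_u}-\frac12\Big(\frac{\partial}{\partial x_u}+\frac{\partial}{\partial x_{u+1}}\Big)\]
to the cost of $\Pi_n$. The result is $0$ if $u$ and $u+1$ lie in one block. It is $(\ell'^2-\ell^2)/4$ if they lie in adjacent blocks of sizes $\ell$ and $\ell'$. So it is nonzero exactly when $u=u_n$. Hence the Jacobian of the costs of $\Pi_1,\dots,\Pi_{M-1}$ has rank at least the number of distinct $u_n$. The case $\ell=1$ gives every odd $u\le M-2$. The case $\ell=2$ gives every even $u\in[2,M-3]$ with $u\equiv M\pmod3$. So the rank is at least $2M/3-2$, at the starting measure and near it.

Now give atom $i$ the mass $1+\eps^i$. Suppose that a previously optimal partition first differs from $\Pi_n$ at a block beginning with atom $k$. There it has a block of size $\ell+1$ instead of $\ell$. Its cost now exceeds that of $\Pi_n$ by $\eps^k(2\ell-1)/4+O(\eps^{k+1})$. So for small $\eps$ each $\Pi_n$ is uniquely optimal.

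The kinks belonging to different pairs of adjacent blocks are different linear forms in the positions. After a further small change of positions, they are all distinct. For $1<n<M$, the junction then gives $f_n$ a kink that no other $f_{n'}$ has. Also, $f_M$ has kinks and $f_1$ has none. Hence $f_1,\dots,f_M$ are independent. We have obtained a regular comb with defect at most $M/3+1$.

Apply Lemma~\ref{dust} at most $M/3+1$ times, with total added mass less than $1$, to reach defect zero. Each added atom prevents at most two teeth from being free. So at least
\[M-2-2(M/3+1)\ge M/4\]
teeth are free. At this comb, the map from masses and positions to gains is a submersion. Nearby measures are combs with the same free teeth, and their gain vectors fill an open set.
\end{proof}

The last lemma lets us ignore finitely many gains.

\begin{lemma}\label{join}
Let $\nu$ be a purely atomic measure with bounded support, and let $G$ be a finite set of positive numbers whose largest element $g$ exceeds every gain of $\nu$. Then there is a purely atomic probability distribution with bounded support whose gains are those of $\nu$ together with the elements of $G$.
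\end{lemma}

\begin{proof}
Choose $\lambda^*\in(0,g)$ greater than all gains of $\nu$ and all other elements of $G$. Proposition~\ref{construct} gives a finitely supported probability distribution $Q$ on $[0,\infty)$ with gains $G\setminus\{g\}$. We may require that its mass $p_0$ at $0$ and its mean $\bar x<\sqrt g$ satisfy $p_0(\sqrt g-\bar x)^2>\lambda^*$.

Let $\nu_m$ be a rescaled copy of $\nu$ with the same gains, total mass $m$, and mean $-D_m$, where $D_m=\sqrt{g(1+1/m)}-\bar x$. Its support has diameter $O(m^{-1/2})$. For $\mu=\nu_m+Q$,
\begin{equation}\label{total}
V_1(\mu)=V_1(\nu)+V_1(Q)+g.
\end{equation}

Let $\alpha$ be $\lambda$-optimal for $\mu$, where $\lambda\le\lambda^*$. Its distortion is at most $V_1(\mu)$, which does not depend on $m$. So the elements serving $\nu_m$ lie within $O(m^{-1/2})$ of $-D_m$, uniformly in $\lambda$. If one of them also served part of $Q$, it would serve $0$. Adding $0$ to $\alpha$ would then save at least $p_0(D_m-O(m^{-1/2}))^2$, which exceeds $\lambda^*$ for large $m$. Hence, for large $m$,
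\[F_\mu(\lambda)=F_\nu(\lambda)+F_Q(\lambda)+\lambda\qquad(0<\lambda\le\lambda^*).\]
Thus the gains of $\mu$ are those of $\nu$, those of $Q$, and exactly one more. By \eqref{total}, this last gain is $g$. Finally, dividing masses by $m+1$ and multiplying lengths by $\sqrt{m+1}$ gives a probability distribution with the same gains.
\end{proof}

\begin{theorem}\label{main2}
Let $r=2$. Let $(v_n)$ be positive, strictly convex, and regularly varying with index $-\kappa$, where $\kappa>2$. Then there is a purely atomic probability distribution $P$ with bounded support in $\R$ such that $V_n(P)=v_n$ for every $n\ge1$.
\end{theorem}

\begin{proof}
The numbers $g_n=v_n-v_{n+1}$ are strictly decreasing. By \eqref{density}, they are regularly varying with index $-s$, where $s=\kappa+1>3$. For a prime $M$, put
\[B=\lfloor M/8\rfloor,\qquad\rho=(12MB^{-s})^{1/2}.\]
Since $s>3$, we can fix $M\ge53$ with $2M\rho\le\eta$. Take $\Theta$ from Proposition~\ref{flex}, and fix $(\theta_1,\dots,\theta_q)\in\Theta$.

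\emph{Step 1. Dividing the gains among combs.}
Let $\mathcal N(\lambda)$ be the number of $n$ with $g_n\ge\lambda$. By inversion of regular variation \cite[Theorem 1.5.12]{BGT}, $\mathcal N(c\lambda)/\mathcal N(\lambda)\to c^{-1/s}$ as $\lambda\to0$, for every $c>0$. Choose $A>0$ with $\sum_i(A\theta_i)^{1/s}=1$. The family $A\theta_ig_k$, where $1\le i\le q$ and $k\ge1$, has counting function
\[\widetilde{\mathcal N}(\lambda)=\sum_i\mathcal N\big(\lambda/(A\theta_i)\big)\sim\mathcal N(\lambda).\]
Since $\mathcal N(g_n)=n$, we get $\widetilde{\mathcal N}(cg_n)\sim c^{-1/s}n$ for every $c>0$. So the $n$th largest member of the family is asymptotic to $g_n$. Sorting the family therefore gives a bijection $(k,i)\mapsto n(k,i)$ onto $\N$ with
\[\frac{g_{n(k,i)}}{Ag_k}\to\theta_i\qquad(k\to\infty).\]

Choose $k_0$ so that, for $k\ge k_0$, the vector of these $q$ ratios lies in $\Theta$, all $n(k,i)$ exceed $1$, and $g_{Bk}\le2B^{-s}g_k$. For $k\ge k_0$, let $\mu_k$ be a comb from Proposition~\ref{flex} with this vector as its list of gains.

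\emph{Step 2. Arranging the combs in a tree.}
Each integer $k\ge k_0$ lies in exactly one of the intervals
\[J(i,h)=\big[B^h(k_0+i),\,B^h(k_0+i+1)\big),\qquad0\le i<(B-1)k_0,\quad h\ge0.\]
Keep those $k$ for which $h\ge i$. This discards finitely many integers. If $h>i$, let the parent of $k$ be $\lfloor k/B\rfloor\in J(i,h-1)$. If $h=i\ge1$, let it be $\lfloor k/B\rfloor-B^{i-1}\in J(i-1,i-1)$.

This defines a tree with root $k_0$. Each vertex $k$ has at most $2B\le M/4$ children. Each child $k'$ satisfies $k'\ge Bk$, so $g_{k'}\le2B^{-s}g_k$. Assign the children of $k$ to distinct free teeth of $\mu_k$.

\emph{Step 3. Nesting.}
For each vertex $k$ we use a translated copy of $\mu_k$, with masses multiplied by $m_k$ and lengths by $\ell_k$, where $m_k\ell_k^2=Ag_k$. The gains of this copy are exactly $g_{n(k,1)},\dots,g_{n(k,q)}$.

Start with $m_{k_0}=1$. Generation by generation, replace the tooth assigned to a child $k'$ by the copy of $\mu_{k'}$ that has the same mass and mean as the tooth. A tooth of a comb has mass more than $1/2$, and a comb has total mass at most $3M$. Hence $m_{k'}\ge m_k/(6M)$, and so $\ell_{k'}\le\rho\ell_k$. All descendants of this tooth stay within
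\[M\ell_k(\rho+\rho^2+\cdots)\le2M\rho\,\ell_k\le\eta\ell_k\]
of it. Let $\nu^{(h)}$ be the measure after $h$ generations. Applying Lemma~\ref{subst}, suitably rescaled, from the last generation upward, we see that the gains of $\nu^{(h)}$ are the numbers $g_{n(k,i)}$ with $k$ in these generations.

In each copy, the replaced teeth have mass at most $m_kM/2$, and the other teeth have mass at least $3m_kM/8$. So the mass still to be replaced shrinks by a factor of at most $4/7$ in each generation. Hence $\nu^{(h)}$ converges in total variation to a purely atomic measure $\nu$. All these measures lie in one bounded interval, so $V_n(\nu^{(h)})\to V_n(\nu)$ uniformly in $n$. By \eqref{F},
\[F_\nu(\lambda)=\sum_{k\text{ in the tree}}\ \sum_{i=1}^q\min(g_{n(k,i)},\lambda).\]

Thus the gains of $\nu$ are all but finitely many of the $g_n$, and $g_1$ is among the missing ones. Lemma~\ref{join} supplies the missing gains. The resulting distribution $P$ has $V_n(P)=\sum_{k\ge n}g_k=v_n$.
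\end{proof}

\begin{cor}
Let $r=2$ and $\kappa>0$. The sequence $(n^{-\kappa})_{n\ge1}$ is the error sequence

$(i)$ of a distribution on $\N$, for every $\kappa$;

$(ii)$ of a distribution with bounded support in $\R$, if and only if $\kappa\ge2$;

$(iii)$ of a purely atomic distribution with bounded support in $\R$, if and only if $\kappa>2$.
\end{cor}

\begin{proof}
Existence follows from Theorems~\ref{main1} and \ref{main2} and, for $\kappa=2$, from the uniform distribution on $[0,\sqrt{12}]$. The restrictions on $\kappa$ follow from Proposition~\ref{known}$(iii)$.
\end{proof}

Two cases are not settled here.

\begin{open}
Which sequences that satisfy (A) but not (B) are error sequences of distributions on $\R$? Remark~\ref{cantor} shows that the answer depends on the slopes as well as the corners. Also, for $r=2$, which strictly convex, regularly varying sequences of index exactly $-2$ come from distributions with bounded support?
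\end{open}

\section{Conclusion}

For every order $r>1$, the error sequences of distributions on $\N$ are exactly the convex sequences that tend to zero and satisfy (A) and (B). These conditions restrict only the linear stretches of the curve. In particular, even the full error sequence cannot distinguish a normal distribution from a suitable discrete one. For the squared error and bounded support, Zador's exponent is the threshold among strictly convex, regularly varying sequences: all those of index less than $-2$ occur exactly, and none of index greater than $-2$ occurs.

\end{document}
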